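# Sharp Logarithmic Regularity for Non-Degenerate Games of Impulse Control and Stopping with Smooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the spatial regularity of the value of a zero-sum game between an impulse controller and a stopper. The game is time-homogeneous and posed on $\mathbb R^d$, and the controller has priority. The diffusion is uniformly elliptic, its coefficients and the running cost are bounded and Lipschitz, the bequest function is $C_b^3$ and the intervention cost is strictly subadditive. We prove that, before the terminal time, the second differences of the value are at most $C|h|/\log(1/|h|)$, and that its Hessian is a measure bounded above by a locally square integrable function. We then construct a game with planar Brownian noise, a fixed plus proportional cost and compactly supported $C^\infty$ payoffs which attains the logarithmic bound at every small scale. In this game $L^2$ cannot be replaced by $L^2\log L$, and the value is not semiconcave for any modulus.

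## 1. Introduction

In the game of Mguni [15], one player pays to displace a diffusion by impulses and an opponent decides when play ends. The value is associated with the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation

$$\max\big\{\min[-\partial_tV-\mathcal LV-f,\;V-G],\;V-\mathcal MV\big\}=0,\tag{1.1}$$

where $G$ is the bequest function and $\mathcal M$ is the intervention operator. The regularity stated in [15, Section 4] is Lipschitz continuity in space and $\frac12$-Hölder continuity in time. We ask how much more is true when the payoffs are smooth and the noise is non-degenerate.

Without a stopper, much more is true. Caffarelli and Friedman [4] bounded the second derivatives in the classical impulse control problem. Guo and Wu [11] and Chen and Guo [6] obtained second derivatives in $L^q_{\rm loc}$ for every finite $q$, on infinite and finite horizons respectively. Double obstacle problems behave similarly when the obstacles are ordered, since one-sided bounds on the obstacles then give two-sided bounds on the solution [1].

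For impulse games, existence and uniqueness of viscosity solutions are treated in [7, 17]. Differentiability has been studied for one-dimensional games between a stopper and a singular controller. There the value can fail to be $C^1$ [12], although it is $C^1$ in the class considered in [3].

The difficulty in (1.1) is that the obstacles $G$ and $\mathcal MV$ can cross. Where $\mathcal MV<G$, the threat of stopping forces an intervention, and $V$ inherits the concave kinks of $\mathcal MV$. The natural candidate for the optimal regularity is therefore semiconcavity. We show that this is correct in dimension one and false in dimension two, and we identify the estimate that replaces it.

## 2. Contribution

We prove two estimates that hold across the crossing set $\{G=\mathcal MV\}$, with no assumption on its geometry, and we construct one game that limits both. To our knowledge the estimates and the example are new. No result of [15] is used in the proofs.

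The logarithm arises as follows. In the region $\{G<\mathcal MV\}$, the function $V-G$ solves a Dirichlet problem. This region can have convex corners that are almost flat. At such a corner $V-G$ grows like $r^{1+\gamma}$ with $\gamma$ small, so its second differences have size $\gamma r^{1+\gamma}$. The maximum of this quantity over $\gamma$ is of order $r/\log(1/r)$.

The closest analytic work concerns the Dirichlet problem in a given convex domain. Li and Wang [14] proved differentiability at the boundary and showed that the gradient can be discontinuous there; see also [2]. Our example uses that phenomenon, and in addition generates the domain from the smooth data of a game. The square integrability of the Hessian in convex domains goes back to Kadlec [13], and we adapt the integration by parts presented in [10, Chapter 3]. The transfer of regularity from the target of an impulse to $\mathcal MV$ comes from the single-player theory [4, 11]. For first order equations with Neumann conditions, a sharp second difference bound of order $|h|^{3/2}$ was recently found in [16].

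### The Dynamics

Fix $T>0$ and a Brownian motion $W$ with its augmented filtration. Starting at time $t$, player I chooses $u=[\tau_j,\xi_j]_{j\ge1}$. Here $t\le\tau_1\le\tau_2\le\cdots$ are stopping times, $\xi_j\in\mathcal Z\subset\mathbb R^d$ is $\mathcal F_{\tau_j}$-measurable, and the number of impulses in $[t,T]$ has finite mean. The state is

$$X_s=x+\int_t^s\mu(X_r)\,dr+\int_t^s\sigma(X_r)\,dW_r+\sum_j\xi_j1_{\{\tau_j\le s\}}.$$

Player II chooses a stopping time $\rho\in[t,T]$. Player I minimises and player II maximises

$$J[t,x;u,\rho]=\mathbb E\Big[\int_t^\rho f(X_s)\,ds+\sum_jc(\xi_j)1_{\{\tau_j\le\rho\}}+G(X_\rho)\Big].$$

As in [15], an impulse made at time $\rho$ takes effect before the bequest is paid. This is the sense in which player I has priority. There is no exit set. We put

$$V(t,x)=\inf_u\sup_\rho J[t,x;u,\rho].$$

### Standing Assumptions

**A.1.** The coefficients $\mu,\sigma$ are bounded and Lipschitz, and $A=(a^{ij})=\frac12\sigma\sigma^\top$ is uniformly positive definite.

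**A.2.** The function $f$ is bounded and Lipschitz, and $G\in C_b^3(\mathbb R^d)$.

**A.3.** The set $\mathcal Z$ is non-empty and closed, with $\mathcal Z+\mathcal Z\subset\mathcal Z$. The cost $c$ is continuous and tends to infinity as $|z|\to\infty$. For some $\lambda>0$,

$$c(z)\ge\lambda,\qquad c(z+z')+\lambda\le c(z)+c(z')\qquad(z,z'\in\mathcal Z).$$

Strict subadditivity is customary in the regularity theory [6, 11]. It holds for fixed plus proportional costs.

### Notation

We write $L=a^{ij}\partial_{ij}$, $\mathcal L=L+\mu\cdot\nabla$ and

$$\delta_h^2\phi(x)=\phi(x+h)+\phi(x-h)-2\phi(x).$$

Balls are denoted by $B_r(x)$, with $B_r=B_r(0)$, and $Q_r(t,x)=(t-r^2,t+r^2)\times B_r(x)$. The inequality $D^2\phi\le HI$ means that $\partial_{ee}\phi\le H$ as distributions for every unit vector $e$. The positive constants $C$ and $\kappa$ may change from line to line.

We use without further comment the maximum principle, Harnack's inequality and the Schauder and $W^{2,q}$ theories for $L$ [9, Chapters 6 and 9], as well as the interior parabolic Schauder estimate.

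## 3. Statement of Main Results

**Theorem 3.1.** *Assume A.1–A.3. Then $V$ is Lipschitz in $(t,x)$. For each $t_1<T$ there is a constant $C$ such that the following hold for all $t\in[0,t_1]$.*

*(i) For all $x\in\mathbb R^d$ and $0<|h|\le\frac12$,*

$$\delta_h^2V(t,x)\le\frac{C|h|}{\log(1/|h|)}.$$

*(ii) The Hessian $D^2V(t,\cdot)$ is a locally finite measure, and $D^2V(t,\cdot)\le H_tI$ for some $H_t\in L^2_{\rm loc}(\mathbb R^d)$. If $d=1$, one can take $H_t=C$.*

**Theorem 3.2.** *Let $d=2$, $\mu=0$, $\sigma=I$, $\mathcal Z=\mathbb R^2$ and $c(z)=1+|z|$. There are $f,G\in C_c^\infty(\mathbb R^2)$ such that the following hold for every $t\in[0,T)$ and every ball $N$ centred at the origin.*

*(i) There is $\kappa>0$ such that, for all sufficiently small $r>0$,*

$$\sup_{x\in N,\ |h|=r}\delta_h^2V(t,x)\ge\frac{\kappa r}{\log(1/r)}.$$

*(ii) If $0\le H\in L^1(N)$ and $D^2V(t,\cdot)\le HI$ in $N$, then $\int_NH^2\log(2+H)\,dx=\infty$. In particular $H\notin L^q(N)$ for every $q>2$.*

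*(iii) The function $V(t,\cdot)$ is not semiconcave in $N$ for any modulus.*

### Organisation

After some definitions, Section 4 reduces the problem at each fixed time to an elliptic one. Section 5 proves Theorem 3.1 and Section 6 proves Theorem 3.2. The basic properties of the value are established in the appendix.

### Definitions

**Definition 3.3.** The intervention operator acts in the space variable by

$$\mathcal M\phi(x)=\inf_{z\in\mathcal Z}[\phi(x+z)+c(z)].$$

**Definition 3.4** (see [5]). Let $\omega$ be non-decreasing with $\omega(0+)=0$. A function $\phi$ is *semiconcave with modulus $\omega$* on a convex set if, for all $x,y$ in that set and all $a\in[0,1]$,

$$a\phi(x)+(1-a)\phi(y)-\phi(ax+(1-a)y)\le a(1-a)|x-y|\,\omega(|x-y|).$$

Theorem 3.1(i) gives this inequality for $a=\frac12$. Theorem 3.2(iii) shows that it need not hold uniformly in $a$.

**Definition 3.5.** A *non-anticipative strategy* for player II is a map $\beta$ from controls to stopping times such that $\{\beta(u)\le s\}=\{\beta(u')\le s\}$ almost surely whenever $u$ and $u'$ agree on $[t,s]$.

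## 4. Preliminaries

Since the data do not depend on time, we may regard $V$ as defined for $t\in[-1,T]$. The following proposition is proved in the appendix.

**Proposition 4.1.** *The function $V$ is bounded and Lipschitz in $(t,x)$, and it equals $\sup_\beta\inf_uJ[t,x;u,\beta(u)]$. It satisfies*

$$G\wedge\mathcal MV\le V\le\mathcal MV.\tag{4.1}$$

*Along the uncontrolled diffusion, $V(s,X_s)+\int_t^sf(X_r)\,dr$ is a supermartingale until $(s,X_s)$ leaves $\{V<\mathcal MV\}$, and a submartingale until it leaves $\{V>G\}$. In particular, $V$ is a viscosity solution of (1.1).*

**Lemma 4.2.** *If $\phi$ is bounded and continuous, the infimum defining $\mathcal M\phi(x)$ is attained. Every minimiser $z$ satisfies $\mathcal M\phi(x+z)\ge\phi(x+z)+\lambda$.*

*Proof.* Attainment follows from A.3. For every $z'\in\mathcal Z$,

$$\phi(x+z+z')+c(z')\ge\mathcal M\phi(x)-c(z+z')+c(z')\ge\mathcal M\phi(x)-c(z)+\lambda=\phi(x+z)+\lambda.\qquad\square$$

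From now on we write

$$w=V-G,\qquad\psi=\mathcal MV-G.$$

**Definition 4.3.** Suppose that $K^{-1}I\le A\le KI$ and that $A$ is $K$-Lipschitz. Two functions $w,\psi$ on $\mathbb R^d$ form a *$K$-pair* if, with $\Omega=\{\psi>0\}$:

1. both are bounded by $K$ and $K$-Lipschitz, and $\psi-K|x|^2$ is concave;
2. $w=\psi$ outside $\Omega$, and $0\le w\le\psi$ in $\Omega$;
3. $w\in W^{2,q}_{\rm loc}(\Omega)$ for all $q<\infty$, and $|Lw|\le K$ almost everywhere in $\Omega$.

**Proposition 4.4.** *For each $t_1<T$ there is $K$ such that $w(t,\cdot),\psi(t,\cdot)$ form a $K$-pair for all $t\in[0,t_1]$.*

*Proof.* Proposition 4.1 gives boundedness, the Lipschitz bounds and property 2.

*Step 1: inequalities at a fixed time $t<T$.* Let a $C^2$ function $\phi$ touch $w(t,\cdot)$ from below at a point $x$ where $w<\psi$. Then $w(s,y)\ge\phi(y)-C(s-t)$ for $s\ge t$ and $y$ near $x$. The supermartingale property and the bound $|\nabla\phi(x)|\le C$ give $L\phi(x)\le C$.

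Similarly, $L\phi(x)\ge-C$ if $\phi$ touches from above at a point where $w>0$. The same holds if $\phi$ touches from above at a local minimum of $w(t,\cdot)$, since then $D^2\phi(x)\ge0$. Thus, in the viscosity sense, $Lw\le C$ in $\{w<\psi\}$, and $Lw\ge-C$ in any open set where $w\ge0$.

Where both viscosity inequalities hold, $w\in W^{2,q}_{\rm loc}$ and $|Lw|\le C$ almost everywhere. Indeed, solve $\epsilon Lv=v-w$ classically in a ball, with $v=w$ on the boundary. Testing at the extrema of $v-w$ gives $|v-w|\le C\epsilon$, and hence $|Lv|\le C$. Now let $\epsilon\to0$.

*Step 2: regularity near the target of an impulse.* Let $t\le t_1$ and $\psi(t,y)-w(t,y)\ge\lambda$. For a uniform $r_1>0$, the cylinder $Q_{4r_1}(t,y)$ lies in $(-1,T)\times\mathbb R^d$ and $w<\psi$ on it. There $w\ge0$ by (4.1), and $|Lw|\le C$ on each time slice by Step 1.

Let $x\in B_{r_1}(y)$ with $w(t,x)>0$. Take the largest $r\le r_1/4$ such that $w>0$ on $Q_r(t,x)$. We claim that $w\le Cr^2$ on this cylinder. This is clear if $r=r_1/4$. Otherwise $w$ vanishes at a point $(t',x')$ of its closure. Harnack's inequality gives $w(t',\cdot)\le Cr^2$ on $B_{2r}(x')$, and Lipschitz continuity in time proves the claim.

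On $Q_r(t,x)$ both martingale properties hold, so $-\partial_tw-\mathcal Lw=f+\mathcal LG$. The right side is Lipschitz, and the Schauder estimate gives $|D^2w(t,x)|\le C$. Also $D^2w(t,\cdot)=0$ almost everywhere on the zero set. Hence $|D^2V(t,\cdot)|\le C$ on $B_{r_1}(y)$.

*Step 3: conclusion.* Let $z$ attain $\mathcal MV(t,x)$. By Lemma 4.2 and Step 2,

$$\delta_h^2\mathcal MV(t,x)\le\delta_h^2V(t,x+z)\le C|h|^2\qquad(|h|<r_1).$$

This gives property 1. A function $\phi$ that touches $w$ from below where $w=\psi$ also touches $\psi$ from below, so $L\phi\le C$ there. Both viscosity inequalities therefore hold throughout $\Omega$, and Step 1 gives property 3. $\square$

## 5. Estimates Across the Crossing Set

In this section $w,\psi$ is any $K$-pair. Until Proposition 5.4, constants and smallness conditions depend only on $K$ and $d$. At every point $y$, the function $\psi$ has a supergradient $q$, that is, a vector with $|q|\le K$ and

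$$\psi(x)\le\psi(y)+q\cdot(x-y)+K|x-y|^2\qquad(x\in\mathbb R^d).\tag{5.1}$$

Given a point of $\partial\Omega$, we make an affine change of variables and enlarge $K$ so that

$$0\in\partial\Omega,\qquad A(0)=I,\qquad\psi(x)\le px_d+K|x|^2\quad\text{for some }p\in[0,K].\tag{5.2}$$

The first lemma says that either $\partial\Omega$ is nearly flat or $w$ has a small slope.

**Lemma 5.1.** *Assume (5.2), let $R>0$ be small, and put*

$$\epsilon=\sup\{y_d^+/|y|:\ y\in B_R\setminus\Omega,\ y\ne0\},\qquad\sup\emptyset=0.$$

*There is $m\in[0,p]$ such that*

$$w^+(x)\le mx_d^++C|x|^{3/2}\quad\text{in }B_R,\qquad m\epsilon\le\frac{C}{\log(1/R)}.$$

*Proof.* If $\epsilon\le R^{1/4}$, take $m=p$. Otherwise put $\gamma=\epsilon/64$. Fix $\Lambda$ such that $L(|x|^2-\Lambda(e\cdot x)^2)\le-1$ for all unit vectors $e$.

*Step 1.* We claim that, for a fixed small $r_*\le1$,

$$w^+(x)\le C(R+|x|^{1+\gamma})\quad\text{in }B_{r_*}.\tag{5.3}$$

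Choose $y\in B_R\setminus\Omega$ with $y_d>\epsilon|y|/2$, and let $q$ be a supergradient at $y$. If $|q|\le\sqrt R$, then (5.1) gives $w^+\le C(R+|x|^2)$, which proves the claim.

Suppose that $|q|>\sqrt R$ and put $\nu=q/|q|$. Taking $x=0$ in (5.1) gives $\nu\cdot y\le K\sqrt R\,|y|\le\epsilon|y|/4$. Hence $|e_d-\nu|\ge\epsilon/4$. By (5.1) and (5.2), we have $w^+\le C(R+|x|^2)$ outside the wedge

$$\Sigma=\{x_d>0,\ \nu\cdot x>0\}.$$

If $\nu=-e_d$, the wedge is empty and the claim follows. Otherwise let $\zeta=(\zeta_1,\zeta_2)$ be the coordinates of $x$ along the unit vectors in the orthogonal directions $e_d+\nu$ and $e_d-\nu$. Then $\Sigma=\{\zeta_1>\frac12|e_d-\nu||\zeta|\}$, so $\zeta_1\ge8\gamma|\zeta|$ on $\overline\Sigma$. Define

$$\Phi=\zeta_1|\zeta|^\gamma-4\gamma|\zeta|^{1+\gamma}.$$

In $\Sigma\cap B_1$ we have $\frac12\zeta_1^2\le\Phi\le|x|^{1+\gamma}$ and $|D^2\Phi|\le C\gamma|\zeta|^{\gamma-1}$. Moreover,

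$$\Delta\Phi=\gamma(2+\gamma)\zeta_1|\zeta|^{\gamma-2}-4\gamma(1+\gamma)^2|\zeta|^{\gamma-1}\le-\gamma|\zeta|^{\gamma-1}.$$

Since $|A(x)-I|\le K|x|$, it follows that $L\Phi\le0$ in $\Sigma\cap B_{r_*}$, with $r_*$ independent of $\gamma$. The function

$$b=C_1\big(R+|x|^2-\Lambda\zeta_1^2+2\Lambda\Phi\big)$$

therefore satisfies $b\ge C_1(R+|x|^2)$ and $Lb\le-C_1$ there. For large $C_1$, the maximum principle in $\Omega\cap\Sigma\cap B_{r_*}$ gives $w\le b$. This proves (5.3).

*Step 2.* Put $S=\sqrt R$. By (5.3), $w^+\le CS^{1+\gamma}$ on $\partial B_S$. By (5.2), $w^+\le K|x|^2$ on $\{x_d\le0\}$. For large $C_2$, the maximum principle in $\Omega\cap B_S\cap\{x_d>0\}$ gives

$$w\le C_2S^{\gamma-1}\big(|x|^2+\Lambda x_d(S-x_d)\big).$$

On $B_R$ we have $|x|^2/S\le|x|^{3/2}$. Together with (5.2), this proves the first assertion with

$$m=\min\{p,\ C_2\Lambda R^{\epsilon/128}\}.$$

The second follows from $\epsilon R^{\epsilon/128}\le128/\log(1/R)$. $\square$

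**Lemma 5.2.** *There is $r_0>0$ such that, for each $x_0\in\partial\Omega$ and $r\le r_0$, some affine function $\ell$ satisfies*

$$w\le\ell+\frac{Cr}{\log(1/r)}\ \text{ in }B_r(x_0),\qquad w\ge\ell-\frac{Cr}{\log(1/r)}\ \text{ in }B_r(x_0)\cap\Omega.$$

*Proof.* We may assume (5.2), since that normalisation distorts radii by a bounded factor. Apply Lemma 5.1 with $R=\sqrt r$. Put $\eta=m\epsilon+\sqrt R$, so that $\eta\le C/\log(1/r)$. For $s\le R$ we have

$$0\le w^+\le mx_d^++C\eta s\quad\text{in }B_s.\tag{5.4}$$

Define

$$E(s)=\frac1s\min_{0\le a\le m}\ \sup_{B_s}|w^+-ax_d^+|.$$

By (5.4), $E(s)\le C$ and $\epsilon E(s)\le C\eta$. Also, for every $a\in[0,m]$,

$$|w^+-ax_d^+|\le C\eta s\quad\text{in }B_s\cap\{x_d\le\epsilon s\}.\tag{5.5}$$

We claim that, for $0<\theta\le\frac18$,

$$E(\theta s)\le C\theta E(s)+C\eta/\theta.\tag{5.6}$$

If $\epsilon\ge\theta$, this follows from (5.5). Otherwise let $a$ attain $E(s)$, and consider $v=w-ax_d$ on

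$$D=B_s\cap\{x_d>\epsilon s\}\subset\Omega.$$

By (5.5), $|v|\le C_3\eta s$ on the flat part of $\partial D$. Solve $Lv_1=0$ in $D$ with boundary values $\operatorname{sgn}(v)(|v|-C_3\eta s)^+$. Then $v_1$ vanishes on the flat part. The maximum principle gives

$$|v_1|\le sE(s),\qquad|v-v_1|\le C_3\eta s+Cs^2\le C\eta s.$$

By the boundary Schauder estimate at $\epsilon se_d$, there is $a'$ with $|a'|\le CE(s)$ and

$$|v_1-a'(x_d-\epsilon s)|\le C\theta^2sE(s)\quad\text{in }D\cap B_{\theta s}.$$

Since $|a'|\epsilon\le C\eta$, we obtain $|w-(a+a')x_d|\le C\theta^2sE(s)+C\eta s$ on that set. By (5.4), replacing $a+a'$ by the nearest point of $[0,m]$ adds at most $C\eta s$ to the error. Together with (5.5), this proves (5.6).

Fix $\theta$ so that the first coefficient in (5.6) is at most $\frac12$. Between the scales $\sqrt r$ and $r$ we can iterate at least $\kappa\log(1/r)$ times. Hence

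$$E(r)\le Cr^\kappa+C\eta\le C/\log(1/r).$$

Let $a$ attain $E(r)$ and put $\ell=ax_d$. The lower bound in $\Omega$ and the upper bound in $\{x_d\ge0\}$ follow at once. Where $x_d<0$, we use $a\le p$ to get $w\le px_d+Kr^2\le\ell+Kr^2$. $\square$

**Proposition 5.3.** *For all $x$ and $0<|h|\le\frac12$, we have $\delta_h^2w(x)\le C|h|/\log(1/|h|)$.*

*Proof.* We may assume that $|h|$ is small and that $r_0<e^{-2}$. If $x\notin\Omega$, then $\delta_h^2w(x)\le\delta_h^2\psi(x)\le2K|h|^2$. Let $x\in\Omega$ and $s=\operatorname{dist}(x,\partial\Omega)$.

If $s\le2|h|$, apply Lemma 5.2 at a nearest boundary point with $r=4|h|$. The upper bound at $x\pm h$ and the lower bound at $x$ give the result.

If $2|h|<s\le r_0/2$, the lemma with $r=2s$ gives $|w-\ell|\le Cs/\log(1/s)$ on $B_s(x)$. The interior $C^{1,1/2}$ estimate yields

$$\delta_h^2w(x)\le C\Big(\frac{|h|}s\Big)^{3/2}\frac{s}{\log(1/s)}\le\frac{C|h|}{\log(1/|h|)},$$

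because $\sqrt s\log(1/s)$ increases on $(0,e^{-2})$.

If $s>r_0/2$, the interior estimate gives $\delta_h^2w(x)\le C|h|^{3/2}$. $\square$

We turn to the Hessian. The set $\Omega$ need not satisfy a uniform exterior ball condition, since $\nabla\psi$ may vanish. The constraint $w\le\psi$ compensates for this.

**Proposition 5.4.** *The function $H=2K+1_\Omega|D^2w|$ belongs to $L^2_{\rm loc}(\mathbb R^d)$, and $D^2w\le HI$ on $\mathbb R^d$.*

*Proof.* Multiplying $w$ and $\psi$ by the same non-negative smooth cut-off gives another pair, with a larger constant. To prove square integrability we may therefore assume that $\Omega$ is bounded. Constants may now depend on its diameter.

*Step 1: approximation.* Mollify $\psi$ and subtract a small constant chosen by Sard's theorem. This gives a smooth $\psi_n$ which has $0$ as a regular value and satisfies

$$\psi-1/n\le\psi_n<\psi,\qquad|\nabla\psi_n|\le K,\qquad D^2\psi_n\le2KI.$$

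The open set $\Omega_n=\{\psi_n>0\}\Subset\Omega$ is smooth. Fix $C_0\ge K$, independent of $n$, with $L\psi_n\le C_0$. We claim that there is $w_n\in\bigcap_{q<\infty}W^{2,q}(\Omega_n)$ with

$$(w-1/n)^+\le w_n\le w\wedge\psi_n,\qquad|Lw_n|\le C_0.\tag{5.7}$$

Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$. Schauder's fixed point theorem gives a solution of

$$Lv=C_0\,\Pi\Big(\frac{v-(w-1/n)^+}{\epsilon}\Big)\ \text{ in }\Omega_n,\qquad v=0\ \text{ on }\partial\Omega_n.$$

For $\phi\in\{0,w-1/n\}$ we have $Lv=-C_0\le L\phi$ on $\{v<\phi-\epsilon\}$. For $\phi\in\{w,\psi_n\}$ we have $Lv=C_0\ge L\phi$ on $\{v>\phi+\epsilon\}$. By the maximum principle, all four sets are empty. Letting $\epsilon\to0$ gives (5.7).

*Step 2: an integral inequality.* Let $v$ be smooth on $\overline\Omega_n$ and vanish on $\partial\Omega_n$. Put $Y=(Lv)\nabla v-AD^2v\,\nabla v$. The third derivatives cancel in the divergence, so

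$$\operatorname{div}Y=Lv\,\Delta v-a^{ij}v_{ik}v_{jk}+O(|\nabla v||D^2v|).$$

Let $\nu$ be the outer normal. Let $k_i$ be the principal curvatures, positive for a ball, with principal directions $\mathbf t_i$. Write $Z$ for the tangential part of $A\nu$. On the boundary,

$$Y\cdot\nu=v_\nu^2\sum_i(\mathbf t_i\cdot A\mathbf t_i)k_i+\tfrac12Z\cdot\nabla_{\rm tan}(v_\nu^2),\qquad\operatorname{div}_{\rm tan}Z=\sum_i(\mathbf t_i\cdot A\mathbf t_i-\nu\cdot A\nu)k_i+O(1).$$

Integrating by parts along the boundary gives

$$\int_{\partial\Omega_n}Y\cdot\nu=\frac12\int_{\partial\Omega_n}v_\nu^2\Big[\sum_i(\mathbf t_i\cdot A\mathbf t_i+\nu\cdot A\nu)k_i+O(1)\Big].$$

The coefficients of the $k_i$ are positive, and $k_i\ge-2K/|\nabla\psi_n|$. Ellipticity and Young's inequality now yield

$$\int_{\Omega_n}|D^2v|^2\le C\int_{\Omega_n}\big((Lv)^2+|\nabla v|^2\big)+C\int_{\partial\Omega_n}\frac{v_\nu^2}{|\nabla\psi_n|},\tag{5.8}$$

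with $C$ independent of $n$. By density, (5.8) holds for $v=w_n$.

*Step 3: passage to the limit.* Multiplying $Lw_n$ by $w_n$ and integrating by parts gives $\int|\nabla w_n|^2\le C$. By (5.7), $0\le-\partial_\nu w_n\le|\nabla\psi_n|$ on $\partial\Omega_n$. The last integral in (5.8) is therefore at most

$$\int_{\partial\Omega_n}|\partial_\nu w_n|\le K\Big|\int_{\Omega_n}\operatorname{div}(A\nabla w_n)\Big|\le C.$$

Since $w_n\to w$ locally uniformly in $\Omega$, we conclude that $\int_\Omega|D^2w|^2\le C$.

*Step 4: the distributional inequality.* Return to the original pair and fix a unit vector $e$. On almost every line parallel to $e$, the function $H$ is locally integrable. Let $P$ be a second primitive of $H$ on such a line. For almost every line, $w-P$ is locally concave on the part that lies in $\Omega$. At a point of the line outside $\Omega$,

$$\delta_{re}^2(w-P)\le\delta_{re}^2\psi-2Kr^2\le0.$$

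A continuous function whose upper second symmetric derivative is everywhere non-positive is concave. Thus $w-P$ is concave on the line, and Fubini's theorem gives $\partial_{ee}w\le H$. $\square$

*Proof of Theorem 3.1.* Combine Propositions 4.1, 4.4, 5.3 and 5.4, recalling that $D^2G$ is bounded. The distributions $H-\partial_{ee}w$ are non-negative and hence are measures. By polarisation, $D^2V$ is a measure. If $d=1$, the bound $|Lw|\le K$ shows that $H$ is bounded. $\square$

## 6. A Game That Attains the Bounds

We now work in the setting of Theorem 3.2. Choose $\vartheta\in C_c^\infty(-2,2)$ and $\chi\in C_c^\infty(B_{1/2})$ with values in $[0,1]$, such that $\vartheta=1$ on $[-1,1]$ and $\chi=1$ on $B_{1/4}$. Put

$$g(s)=\sum_{j\ge10}2^{-j}\,(s-1/j)\,\vartheta\big(j^3(s-1/j)\big).$$

The summands have disjoint supports, and the series converges in every $C^k$ norm. Thus $g\in C_c^\infty(\mathbb R)$. Also $|g(s)|\le s^4$, since $2^{1-j}j^{-3}\le(j^{-1}-2j^{-3})^4$ for $j\ge10$. Define

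$$G(x)=\chi(x)\big(g(x_1)-2x_2\big)-\big(\chi(x-2e_2)+\chi(x+2e_2)\big)(1+|x_2|),$$

$$\Theta(x)=\chi(x)(1-x_2^2),\qquad f=-\tfrac12\Delta(G+\Theta).$$

These functions belong to $C_c^\infty(\mathbb R^2)$. We have $\Theta\ge0$, and $f+\frac12\Delta G=1$ on $B_{1/4}$.

We first compute the non-local obstacle near the origin.

**Lemma 6.1.** *On $[0,T]\times B_{1/4}$ we have $\mathcal MV=-|x_2|$, and hence*

$$\psi(t,x)=\min(x_2,3x_2)-g(x_1).$$

*Proof.* The function $-1-|x_2|$ is $1$-Lipschitz and lies below $G$. Player II can stop at once, so $V\ge-1-|x_2|$. Therefore $\mathcal MV\ge-|x_2|$.

If player I never intervenes, Itô's formula gives $J\le G+\Theta$ for every $\rho$. Thus $V\le G+\Theta$. For $x\in B_{1/4}$, choose $z=\pm2e_2$ so that $|x_2+z_2|=|x_2|+2$. Then $\Theta(x+z)=0$, and

$$\mathcal MV(t,x)\le G(x+z)+3=-|x_2|.\qquad\square$$

Next we show that $w$ does not degenerate.

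**Lemma 6.2.** *Let $\phi(x)=x_2-x_1^4-100x_2^2$ and $D=\{\phi>0\}$. There is $\eta>0$ such that $w(t,x)\ge\eta(T-t)\phi(x)$ on $[0,T]\times\overline D$.*

*Proof.* We have $\overline D\subset B_{1/4}$ and $\psi\ge\phi\ge0$ on $\overline D$. Hence $w\ge0$ there by (4.1). Put $v=\eta(T-t)\phi$. Choose $\eta$ so small that $\eta T\le1$ and $-\partial_tv-\frac12\Delta v<1$ on $[0,T]\times\overline D$.

Suppose that $w-v$ has a negative minimum on this set. At a minimum point we have $t<T$, $x\in D$ and $w<v\le\psi$. The supermartingale property then gives

$$-\partial_tv-\tfrac12\Delta v\ge f+\tfrac12\Delta G=1$$

at that point, which is a contradiction. $\square$

*Proof of Theorem 3.2.* Fix $t<T$ and suppress it from the notation. Throughout, $j$ is large and constants do not depend on $j$. Put

$$P_j=(1/j,0),\qquad s_j=j^{-3},\qquad\epsilon_j=2^{-j}.$$

The discs $B_{s_j}(P_j)$ are disjoint and lie in $N$. On each of them $G$ is affine, so $V$ and $w$ have the same second differences there.

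By Lemma 6.1, the set $\Omega\cap B_{s_j}(P_j)$ is a sector with vertex $P_j$ and opening

$$\theta_j=\pi-\arctan\epsilon_j+\arctan(\epsilon_j/3).$$

Write $\alpha=\pi/\theta_j=1+\gamma$. Since $\gamma/\epsilon_j\to2/(3\pi)$, we have $\epsilon_j/5\le\gamma\le\epsilon_j$. Let $e_\theta$ be the unit vector at angle $\theta$ from the right-hand side of the sector, and put

$$m(r)=\int_0^{\theta_j}w(P_j+re_\theta)\sin(\alpha\theta)\,d\theta,\qquad0<r\le s_j.$$

On the part of the outer arc where $x_2\ge s_j/2$, we have $\phi\ge s_j/4$ and $\sin(\alpha\theta)\ge\frac14$. On the rest of the arc the integrand is non-negative. Lemma 6.2 therefore gives

$$m(s_j)\ge\kappa s_j.\tag{6.1}$$

By Proposition 4.4, $w$ is Lipschitz, vanishes on the two sides of the sector and has bounded Laplacian inside it. It is thus $W^{2,2}$ up to the sides, away from the vertex and the arc. Integration by parts in $\theta$ gives

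$$m''+\frac{m'}r-\frac{\alpha^2m}{r^2}=F,\qquad|F|\le C.$$

Equivalently, $\big(r^{1+2\alpha}(r^{-\alpha}m)'\big)'=r^{1+\alpha}F$. Integrate twice, using $1<\alpha\le\frac32$. The solution $r^{-\alpha}$ is excluded because $m$ is bounded. We obtain a number $b_j$ such that

$$m(r)=b_jr^{1+\gamma}+O(r^2),\qquad m''(r)=b_j\gamma(1+\gamma)r^{\gamma-1}+O(1),\tag{6.2}$$

the second relation holding almost everywhere. Taking $r=s_j$ and using (6.1) shows that $b_j\ge\kappa$.

*(i)* Given a small $r$, choose $j$ with $\epsilon_j\le1/\log(1/r)<2\epsilon_j$. Then $2r<s_j$ and $r^\gamma\ge e^{-1}$. Since $w(P_j)=0$, (6.2) gives

$$\int_0^{\theta_j}\delta^2_{re_\theta}V(P_j+re_\theta)\sin(\alpha\theta)\,d\theta=m(2r)-2m(r)=2b_j(2^\gamma-1)r^{1+\gamma}+O(r^2)\ge\frac{\kappa r}{\log(1/r)}.$$

The weight is non-negative and has integral at most $2$. This proves (i).

*(ii)* Almost everywhere in the sector, the second radial derivative of $w$ is at most $H$. Note that $e^{-1/\gamma}<s_j$. For almost every $r\in(e^{-2/\gamma},e^{-1/\gamma})$, (6.2) gives

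$$\int_0^{\theta_j}H(P_j+re_\theta)\,d\theta\ge m''(r)\ge\frac{\kappa\gamma}r.$$

On this interval $\log(\gamma/r)\ge1/(2\gamma)$. By Jensen's inequality,

$$\int_{B_{s_j}(P_j)}H^2\log(2+H)\,dx\ge\kappa\int_{e^{-2/\gamma}}^{e^{-1/\gamma}}\frac{\gamma^2}{r^2}\cdot\frac1\gamma\;r\,dr=\kappa.$$

Summing over $j$ proves (ii).

*(iii)* Suppose that $V$ is semiconcave in $N$ with modulus $\omega$. Apply Definition 3.4 to $x=P_j+s_je_\theta$ and $y=P_j$, and integrate against $\sin(\alpha\theta)$. This gives

$$m(s_j)-\frac{m(as_j)}a\le2s_j\,\omega(s_j)\qquad(0<a<1).$$

By (6.2), the quotient tends to zero as $a\to0$. Then (6.1) gives $\omega(s_j)\ge\kappa$ for all large $j$, which contradicts $\omega(0+)=0$. $\square$

**Remark 6.3.** The same game shows that the estimates must be one-sided. Near a point $(x_1,0)$ with $g(x_1)>0$ we have $\psi<0$, so $V=\mathcal MV=-|x_2|$. Hence $\delta^2_{re_2}V=-2r$ at that point for small $r$.

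## 7. Appendix

We use the following theorem of Ekström and Peskir [8], applied to the uncontrolled time–space diffusion. The running cost is accommodated by subtracting its potential from the payoffs.

**Theorem A.1.** *Let $G_1\le G_2$ be bounded continuous functions of $(t,x)$ that agree at time $T$. Consider the stopping game with payoff*

$$\mathbb E\Big[\int_t^{\rho\wedge\tau}f(X_s)\,ds+G_1(\rho,X_\rho)1_{\{\rho\le\tau\}}+G_2(\tau,X_\tau)1_{\{\tau<\rho\}}\Big],$$

*maximised over $\rho\le T$ and minimised over $\tau\le T$. It has a value $U$. The first entry times $\rho^*$ of $\{U=G_1\}$ and $\tau^*$ of $\{U=G_2\}$ form a saddle point.*

Here $G_1\le U\le G_2$. The process $U(s,X_s)+\int_t^sf$ is a supermartingale up to $\tau^*$ and a submartingale up to $\rho^*$. This follows from the strong Markov property, by letting one player postpone the use of their optimal rule.

*Proof of Proposition 4.1.*

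*Step 1: a fixed point.* Put $k=\|f+\mathcal LG\|_\infty$ and $\ell(t)=\Lambda e^{\Lambda(T-t)}$. By Itô's formula we can choose $\Lambda\ge\operatorname{Lip}(G)$ so large that

$$\ell(s)|X_s-X'_s|+\operatorname{Lip}(f)\int_t^s|X_r-X'_r|\,dr\tag{7.1}$$

is a supermartingale for any two uncontrolled solutions $X,X'$ driven by $W$.

Let $\mathcal K$ be the set of functions $v$ on $[-1,T]\times\mathbb R^d$ that are $\ell(t)$-Lipschitz in $x$, are $(k+1)$-Lipschitz in $t$, and satisfy $\inf G\le v\le G+k(T-t)$. For $v\in\mathcal K$, let $\mathcal Dv$ be the value in Theorem A.1 with

$$G_1=G\wedge\mathcal Mv,\qquad G_2=\big(G+(k+1)(T-t)\big)\wedge\mathcal Mv.$$

Both obstacles satisfy the two Lipschitz bounds. We check that $\mathcal Dv\in\mathcal K$.

The lower bound is clear, and the choice $\tau=T$ gives $\mathcal Dv\le G+k(T-t)$. The spatial Lipschitz bound follows from (7.1). For the bound in time, compare the games started at $t-\delta$ and at $t$, measuring time from the start of each. Either player can use, in the longer game, their optimal time from the shorter one. Truncate the opponent's time at $T-t$ to obtain a play of the shorter game. Since $G_1=G_2$ at $T$, the two payoffs differ by at most $(k+1)\delta$.

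The map $\mathcal D$ is monotone. Starting from $v_0=G+k(T-t)$, the iterates $v_{n+1}=\mathcal Dv_n$ decrease to some $v\in\mathcal K$. Then $\mathcal Mv_n\downarrow\mathcal Mv$, boundedly and locally uniformly, so $v=\mathcal Dv$.

It follows that $G\wedge\mathcal Mv\le v\le\mathcal Mv$ and $\{v>G_1\}=\{v>G\}$. Before time $T$ we also have $\{v<G_2\}=\{v<\mathcal Mv\}$, because $v\le G+k(T-t)$. Thus $v$ has the bounds and the martingale properties asserted for $V$.

*Step 2: verification.* For a control $u$, put

$$Y_s=v(s,X_s)+\int_t^sf(X_r)\,dr+\sum_jc(\xi_j)1_{\{\tau_j\le s\}},\qquad Y_{t-}=v(t,x).$$

Let $u^*$ intervene whenever $v=\mathcal Mv$, using a Borel selection of minimisers. By Lemma 4.2, each impulse sends the state into $\{v<\mathcal Mv\}$. The process $Y$ is unchanged by the impulses and is a supermartingale between them. Stopping at the $n$th impulse and letting $n\to\infty$ bounds the mean number of impulses by $C/\lambda$. Hence $u^*$ is admissible. Under $u^*$ the right-continuous state always lies in $\{v<\mathcal Mv\}$, where $G\le v$. Therefore

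$$J[t,x;u^*,\rho]\le\mathbb EY_\rho\le v(t,x)\quad\text{for every }\rho.$$

For an arbitrary control $u$, let $\beta^*(u)=\inf\{s\ge t:v(s,X_s)\le G(X_s)\}$. This strategy is non-anticipative. It stops by time $T$, since $v(T,\cdot)\le G$. By right-continuity, $v\le G$ when it stops. Up to that time, $Y$ is a submartingale between impulses, and its jumps are non-negative because $v\le\mathcal Mv$. Therefore

$$J[t,x;u,\beta^*(u)]\ge\mathbb EY_{\beta^*(u)}\ge v(t,x).$$

These two inequalities show that $v=\inf_u\sup_\rho J=\sup_\beta\inf_uJ$. $\square$

## 8. Conclusion

Under A.1–A.3, the spatial Lipschitz estimate of [15] improves by one logarithm in the upper bound for second differences, and the Hessian has a locally square integrable upper bound. Already in the plane, with Brownian noise and $C^\infty$ payoffs, neither the logarithmic rate nor the exponent $2$ can be improved.

The example also limits the regularity of every larger class of games, including that of [15]. The upper bounds use strict subadditivity to keep the targets of optimal impulses away from the intervention region. We do not know whether they persist for costs that are only subadditive.

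## References

[1] J. Andersson, H. Shahgholian and G. S. Weiss, *Double obstacle problems with obstacles given by non-$C^2$ Hamilton–Jacobi equations*, arXiv:1201.4825.

[2] D. E. Apushkinskaya and A. I. Nazarov, *A counterexample to the Hopf–Oleinik lemma (elliptic case)*, Anal. PDE 9 (2016).

[3] A. Bovo and A. Milazzo, *Global regularity of the value function in a stopper vs. singular-controller game*, arXiv:2506.19129.

[4] L. A. Caffarelli and A. Friedman, *Regularity of the solution of the quasi variational inequality for the impulse control problem*, Comm. Partial Differential Equations 3 (1978).

[5] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.

[6] Y.-S. A. Chen and X. Guo, *Impulse control of multidimensional jump diffusions in finite time horizon*, SIAM J. Control Optim. 51 (2013).

[7] A. Cosso, *Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities*, SIAM J. Control Optim. 51 (2013).

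[8] E. Ekström and G. Peskir, *Optimal stopping games for Markov processes*, SIAM J. Control Optim. 47 (2008), 684–702.

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[11] X. Guo and G. Wu, *Smooth fit principle for impulse control of multidimensional diffusion processes*, SIAM J. Control Optim. 48 (2009).

[12] D. Hernández-Hernández, R. S. Simon and M. Zervos, *A zero-sum game between a singular stochastic controller and a discretionary stopper*, Ann. Appl. Probab. 25 (2015), 46–80.

[13] J. Kadlec, *The regularity of the solution of the Poisson problem in a domain whose boundary is similar to that of a convex domain*, Czechoslovak Math. J. 14 (1964).

[14] D. Li and L. Wang, *Boundary differentiability of solutions of elliptic equations on convex domains*, Manuscripta Math. 121 (2006), 137–156.

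[15] D. Mguni, *A viscosity approach to stochastic differential games of control and stopping involving impulsive control*, arXiv:1803.11432.

[16] H. Mitake and P. Ni, *Optimal semiconcavity with fractional modulus for Hamilton–Jacobi equations with Neumann boundary conditions*, arXiv:2605.23248.

[17] M. Perninge, *Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities*, arXiv:2409.04207.
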